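\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rge}{rge}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A sharp scenario-independent rate for inexact progressive hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the convergence rate of the Progressive Hedging Algorithm on nondegenerate monotone affine two-stage Stochastic Variational Inequalities with continuously distributed data, a class that covers linear programs and Nash games. For every penalty parameter, the residual is $O(k^{-3/2})$. This order is attained from every Lipschitz starting point whenever the recourse solution has a jump, so convergence is then not linear. The inexact algorithm of Buscaglia, Lotito and Parente also reaches a tolerance $\eps$ in $O(\eps^{-2/3})$ iterations. With high probability, the same bound holds for all sufficiently large samples, with a constant independent of the number of scenarios.
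\end{abstract}

\section{Introduction}

Variational inequalities describe both the optimality conditions of convex programs and the equilibria of noncooperative games. Stochastic variational inequalities (SVI) do the same when some decisions must be taken before the data are observed.

In the two-stage case, the formulation of Rockafellar and Wets \cite{RW17} asks for a vector $x$, a recourse function $y(\xi)$ and a multiplier $w(\xi)$ with zero mean such that, almost surely,
\begin{equation}\label{svi}
-(w(\xi),0)\in F(x,y(\xi),\xi)+N_{C(\xi)}(x,y(\xi)).
\end{equation}
Here $F(\cdot,\xi)$ is monotone and $N_{C(\xi)}$ is the normal cone to a closed convex set. The standard decomposition method is the \textit{progressive hedging algorithm} (PHA) \cite{RW91,RS19}, a proximal point method for a partial inverse \cite{Spi}. Buscaglia, Lotito and Parente \cite{BLP} introduced an inexact version (IPHA), in which the scenario subproblems only have to pass the relative error test of \cite{SS}. Variable metric extensions appear in \cite{BLP26,ZYS}, and a modified scheme with strong convergence in \cite{CHZ}.

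Two kinds of rates are known for these methods. With finitely many scenarios, affine $F$ and polyhedral $C(\xi)$, Robinson's theorem \cite{Rob} gives outer Lipschitz continuity, and hence linear convergence \cite{RS19,BLP,BLP26}. The ratio depends on the scenario set and is not controlled as that set grows. The probabilistic bounds for related first-order methods in \cite{AS,Xio} also grow with the dimension. On the other hand, monotonicity alone gives a residual $O(k^{-1/2})$ in any dimension \cite{BL,MS}, that is, $O(\eps^{-2})$ iterations for a tolerance $\eps$. It gives no rate for the distance to the solutions \cite{DY}. Acceleration lowers the count to $O(\eps^{-1})$, which is optimal for general monotone operators \cite{PR}.

In applications the scenarios are usually a sample from a continuous distribution, and one wants to know what happens when the sample is enlarged. In \cite[Table 1]{BLP}, the IPHA with a Newton subsolver needs between 51 and 57 iterations on average as the number of scenarios goes from 50 to 500. This suggests a mesh independence principle in the sense of \cite{ABPR}.

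The purpose of this work is to prove such a principle with the exact exponent. We consider affine problems with fixed matrices, under the recourse and nondegeneracy conditions (A1)--(A3) of Section \ref{sec:rate}, and obtain the following results for every penalty parameter.
\begin{itemize}
\item For the continuous distribution, the IPHA reaches a residual $\eps$ in $O(\eps^{-2/3})$ iterations and converges strongly at the rate $k^{-1/2}$. For the PHA, the residual is $O(k^{-3/2})$ and the first-stage error is $O(k^{-1})$ (Theorem \ref{thm:upper}).
\item The orders $k^{-3/2}$ and $k^{-1/2}$ are exact for the PHA on \textit{every} instance whose recourse solution has a jump, from every Lipschitz starting point (Theorem \ref{thm:lower}).
\item For a sample of $S$ scenarios, the upper bounds hold with high probability for $k$ up to order $S/\log S$, with constants independent of $S$ (Theorem \ref{thm:sample}). This range is optimal up to the logarithm (Proposition \ref{prop:range}).
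\end{itemize}

The exponent comes from the scenarios that lie within a distance $1/k$ of a jump. They have probability of order $1/k$ and move at a speed of order $1/k$, which leaves a squared residual of order $k^{-3}$. The main work is to exclude slower oscillations between decisions and multipliers. Measure conditions near a switching surface are familiar from bang-bang control, where they give rates for gradient projection \cite{PV}. We combine such a condition with the energy estimate for gradient flows \cite{Bre}, which can be adapted to games because the jumps of a monotone map are normal to its jump set (cf.\ \cite{AA}). Inexactness is handled by comparing two discrete trajectories, an idea that goes back to \cite{Kob}.

\section{Preliminaries}

Let $P$ be a probability on a compact set $\Xi\subset\R^d$ with a bounded density. The decisions are $x\in\R^{n_1}$ and $y\in\R^{n_2}$, with $n=n_1+n_2$. We write $z^1,z^2$ for the two blocks of $z\in\R^n$. The data are
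\[
F(x,y,\xi)=M(x,y)+b(\xi),\qquad C(\xi)=D(\xi)\cap(X\times\R^{n_2}),
\]
\[
D(\xi)=\{(x,y): Tx+Wy\le \ell(\xi)\}.
\]
The matrix $M$ is monotone but need not be symmetric, the maps $b$ and $\ell$ are affine, $X$ is a polytope, and the sets $C(\xi)$ are nonempty and bounded. Linear programs correspond to $M=0$.

We study \eqref{svi} under a probability $\mu$, which is either $P$ or the empirical measure $P_S$ of $S$ independent draws from $P$. The symbols $\E$ and $\|\cdot\|$ refer to $\mu$ and to $L^2(\mu)$. We write $|\cdot|$ for the Euclidean norm, $\B$ for its closed unit ball and $\Pi$ for projections.

Fix a penalty $r>0$ and represent a triple $(x,y,w)$ by $z=(x-w/r,\,y)\in L^2(\mu;\R^n)$, so that $x=\E z^1$. The scaled partial inverse $R$ is the operator whose graph consists of the pairs
\begin{equation}\label{graph}
\hat z=(\E\hat x+\hat g-\E\hat g,\ \hat y),\qquad v=(\E\hat g+\hat x-\E\hat x,\ h),
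\end{equation}
where $\hat x,\hat y,\hat g,h$ are square integrable and
\[
(\hat g,h)\in r^{-1}F(\hat x,\hat y,\xi)+N_{C(\xi)}(\hat x,\hat y)\quad\text{a.s.}
\]
It is maximal monotone, its zeros are the solutions of \eqref{svi}, and its resolvent $J=(I+R)^{-1}$ is one step of the PHA. By \cite[Theorem 3]{BLP}, the IPHA takes the following form, which makes sense for any $\mu$.

\begin{algorithm}[H]
\caption{Inexact Progressive Hedging Algorithm of \cite{BLP}}\label{alg}
\begin{enumerate}
\item \textit{Initialization:} take $z_0$ and $\sigma,\theta\in[0,1)$.
\item \textit{Inexact proximal step:} find a pair $(\hat z_k,v_k)$ of the form \eqref{graph} such that, with $d_k=z_k-\hat z_k$,
\[
\|v_k-d_k\|^2\le\sigma^2(\|v_k\|^2+\|d_k\|^2).
\]
\item \textit{Update:} take $\tau_k\in[1-\theta,1+\theta]$, set
\[
z_{k+1}=z_k-\lambda_kv_k,\qquad \lambda_k=\tau_k\ip{v_k}{d_k}/\|v_k\|^2,
\]
and return to step 2.
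\end{enumerate}
\end{algorithm}

If $v_k=0$, then $z_k$ is a solution and we put $\lambda_k=1$. A \textit{run} is any sequence produced in this way, and $\|v_k\|$ is its \textit{residual}. A step is \textit{exact} if $v_k=d_k$ and $\tau_k=1$, so that $z_{k+1}=\hat z_k=Jz_k$. Any run may be continued by exact steps from any index, and the result is again a run.

Replacing $F$ by $F/r$, we take $r=1$. This does not affect the assumptions made below. The notation $a\lesssim a'$ means $a\le Ka'$ with a constant that depends only on the data, on $P$, on $r,\sigma,\theta$, and on a given bound for the starting point. The letter $c$ denotes positive constants of the same kind. None of them depends on $S$ or on the run.

The error test is equivalent to $2\ip{v_k}{d_k}\ge(1-\sigma^2)(\|v_k\|^2+\|d_k\|^2)$. Hence, with constants depending only on $\sigma$ and $\theta$,
\begin{equation}\label{basic}
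\|v_k\|\lesssim\|d_k\|\lesssim\|v_k\|,\qquad c\le\lambda_k\lesssim1,\qquad
\lambda_k\ip{v_k}{d_k}-\tfrac12\lambda_k^2\|v_k\|^2\ge c\|v_k\|^2.
\end{equation}
In particular, the residual is equivalent to the stopping quantity $\|d_k\|$ of \cite{BLP}. Expanding the square gives, for every zero $z'$ of $R$,
\begin{equation}\label{fejer}
\|z_{k+1}-z'\|^2\le\|z_k-z'\|^2-2\lambda_k\ip{v_k}{\hat z_k-z'}-c\|v_k\|^2,
\end{equation}
where the inner product is nonnegative. Since $I-J$ is nonexpansive and maps $\hat z_k+v_k$ to $v_k$,
\begin{equation}\label{exactres}
\|z_k-Jz_k\|\lesssim\|v_k\|.
\end{equation}
Finally, if steps $k-1$ and $k$ are exact, then $\hat z_k-\hat z_{k-1}=-v_k$ and monotonicity gives
\begin{equation}\label{second}
\|v_k\|^2+\|v_k-v_{k-1}\|^2\le\|v_{k-1}\|^2.
\end{equation}

\section{Convergence rate of Inexact Progressive Hedging}\label{sec:rate}

We begin by showing that relative errors cost only a constant factor in the accumulated squared residual. This result holds for any maximal monotone $R$, and so for any number of stages.

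\begin{proposition}\label{prop:compare}
Let $\{z_k\}$ be a run and let $\{z_k'\}$ be the exact run from the same point, with $v_k'=z_k'-z_{k+1}'$. Then, with a constant depending only on $\sigma$ and $\theta$,
\[
\sum_{k<N}\|v_k\|^2\lesssim\sum_{k<N}\|v'_k\|^2\qquad\text{for all }N\ge1.
\]
\end{proposition}

\begin{proof}
Put $t_k=\sum_{j<k}\lambda_j$. On $[t_k,t_{k+1})$ define $z(t)=z_k-(t-t_k)v_k$, $v(t)=v_k$ and $\hat z(t)=\hat z_k$. Define $z',v',\hat z'$ in the same way, with unit steps. Then $z'-\hat z'$ is a multiple of $v'$ with coefficient in $[0,1]$, and $\|z-\hat z\|\lesssim\|v\|$. By monotonicity, for almost every $t$,
\[
\frac12\frac{d}{dt}\|z-z'\|^2\le-\ip{v-v'}{(z-\hat z)-(z'-\hat z')}
\le-\ip{v}{z-\hat z}+K\|v\|\|v'\|.
\]
The integral of $\ip{v}{z-\hat z}$ over $[t_k,t_{k+1}]$ is $\lambda_k\ip{v_k}{d_k}-\frac12\lambda_k^2\|v_k\|^2$. Since $z(0)=z'(0)$, \eqref{basic} yields
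\[
\int_0^{t_N}\|v\|^2\lesssim\int_0^{t_N}\|v\|\|v'\|,\qquad\text{so}\qquad
\int_0^{t_N}\|v\|^2\lesssim\int_0^{t_N}\|v'\|^2.
\]
The claim follows because $t_N\lesssim N$ and $\|v'\|$ is nonincreasing.
\end{proof}

\subsection{Assumptions}

The first assumption is a strict form of relatively complete recourse.

\medskip\noindent
\textbf{(A1)} There is $\rho_0>0$ such that $\{y:(x,y)\in D(\xi)\}$ is nonempty and bounded whenever $\xi\in\Xi$ and $\dist(x,X)\le\rho_0$.
\medskip

For $u=(x,h)\in\R^n$, define the \textit{recourse map}
\[
G(u,\xi)=\{(g,y):(g,h)\in F(x,y,\xi)+N_{D(\xi)}(x,y)\}.
\]
Thus $y$ solves the second-stage problem at $x$ with costs shifted by $h$, and $g$ is an associated marginal cost of $x$. For $\xi\in\Xi$, the map $G(\cdot,\xi)$ is a partial inverse of a maximal monotone map, so it is maximal monotone. By (A1), the set $X\times\R^{n_2}$ lies in the interior of its domain. Testing the normal vector $(g,h)-F(x,y,\xi)$ against points of $D(\xi)$ lying over $x+\rho_0\B$, which are uniformly bounded, we get
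\begin{equation}\label{growth}
|g|+|y|\lesssim1+|h|\qquad\text{for }(g,y)\in G(x,h,\xi),\ x\in X,\ \xi\in\Xi.
\end{equation}

The graph of $G$ is a finite union of convex polyhedra. A monotone map is at most single-valued almost everywhere. Hence there is a finite family $\Hy$ of hyperplanes in $\R^n\times\R^d$ such that, on each open cell of their complement, $G$ is either empty or single-valued and affine. It suffices to cover the boundaries of the projections of those polyhedra. We discard the null set of $\xi$ for which $\R^n\times\{\xi\}$ lies in one of the hyperplanes. The second assumption says that the second stage is almost surely nondegenerate.

\medskip\noindent
\textbf{(A2)} The family $\Hy$ can be chosen so that none of its members contains a set $\{(x,0)\}\times\R^d$ with $x\in X$.
\medskip

The projections just mentioned are described by linear inequalities in
\[
(b^2(\xi)+M_{21}x-h,\ \ell(\xi)-Tx).
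\]
So (A2) is automatic if the range of the linear part of $\xi\mapsto(b^2(\xi),\ell(\xi))$ contains $\R^{n_2}\times\rge T$. This is the case when the second-stage costs and the limits of the linking constraints have a joint density. For a linear program, the inequalities involve the two components separately. There it is enough that the range of the linear part of $\ell$ contains $\rge T$ and that $b^2$ is a constant outside finitely many hyperplanes.

For $x\in X$, let $m(x,\xi)$ be the distance from $(x,0,\xi)$ to the union of $\Hy$. Where $m>0$, let $g(x,\xi)$ be the first block of $G(x,0,\xi)$ and let $A(x,\xi)$ be the Jacobian of $G$ with respect to $u$. Set both to zero where $m=0$. The matrices $A(x,\xi)$ are monotone and belong to a finite set. By (A2) and the boundedness of the density,
\begin{equation}\label{margin}
P\{m(x,\cdot)\le t\}\lesssim t\qquad(x\in X,\ t\ge0).
\end{equation}
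Separating the event $m(x,\cdot)\le|x-x'|$ from its complement, we obtain
\begin{equation}\label{L1lip}
\E_P|g(x,\cdot)-g(x',\cdot)|+\E_P|A(x,\cdot)-A(x',\cdot)|\lesssim|x-x'|.
\end{equation}

Let $\Phi_\mu(x)$ be the set of all $\E g$, where $(g,y)$ is a measurable selection of $G(x,0,\cdot)$. For $\mu=P$, this is a single-valued Lipschitz map $\Phi$. For $\mu=P_S$, it is upper semicontinuous with nonempty compact convex values. In both cases it is monotone, and by Kakutani's theorem the first-stage problem $0\in\Phi_\mu(x)+N_X(x)$ has a solution. The last assumption concerns this finite-dimensional problem.

\medskip\noindent
\textbf{(A3)} There is $x^*\in X$ with $-\Phi(x^*)\in\ri\K$, where $\K=N_X(x^*)$. Moreover, with $V=\K^\perp$,
\[
|x-x'|\lesssim|\Pi_V(\Phi(x)-\Phi(x'))|\qquad\text{for }x,x'\in x^*+V\text{ near }x^*.
\]

When $\Phi$ is $C^1$, this means strict complementarity and a nonsingular reduced Jacobian. For linear programs, the required curvature comes from the distribution (cf.\ \cite{Sch}).

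If the density is piecewise polynomial on finitely many polytopes, then (A3) holds after adding almost any constant vector to the first-stage cost. Indeed, this adds the same vector to $\Phi$, which is piecewise polynomial. Sard's theorem on each face of $X$ gives the inequality, and strict complementarity fails only on a Lipschitz image of a set of dimension $n_1-1$.

Assumptions (A1)--(A3) are in force from now on. To treat $P$ and its samples together, we say that $\mu$ has \textit{resolution} $\eta\in[0,1]$, with constants $\rho,K>0$, if there are $x_\mu\in X$ and a selection $(g^*,y^*)$ of $G(x_\mu,0,\cdot)$ such that, with $\nu^*=-\E g^*$:
\begin{itemize}
\item[(R1)] $N_X(x_\mu)=\K$, $\ x_\mu+(\K^\circ\cap\rho\B)\subset X$ and $\nu^*+(V^\perp\cap\rho\B)\subset\K$;
\item[(R2)] $\mu\{m(x_\mu,\cdot)\le t\}\le K(t+\eta)$ for all $t\ge0$;
\item[(R3)] $|x-x_\mu|\le K(|\Pi_Vf|+\eta)$ for $x\in x_\mu+(V\cap\rho\B)$ and $f\in\Phi_\mu(x)$;
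\item[(R4)] $|\E A(x_\mu,\cdot)-\E_PA(x^*,\cdot)|\le K\sqrt\eta$.
\end{itemize}
Here $\K^\circ$ is the polar cone. By \eqref{margin} and (A3), the measure $P$ has resolution $0$, with $x_P=x^*$. Samples are treated in Section \ref{sec:sample}.

In the rest of this section, $\mu$ has resolution $\eta$, and the implied constants may depend on $\rho$ and $K$. We translate so that $x_\mu=0$ and abbreviate $m=\min\{\rho,m(0,\cdot)\}$ and $A=A(0,\cdot)$. The set
\[
Z=\{(g^*+\nu',y^*):\ \nu'\in L^2,\ \nu'\in\K\text{ a.s.},\ \E\nu'=\nu^*\}
\]
consists of zeros of $R$. It contains the uniformly bounded element given by $\nu'=\nu^*$.

\subsection{Estimates on the graph}

Put $G_\xi(u)=G(u,\xi)-(g^*(\xi),y^*(\xi))$. Then $0\in G_\xi(0)$, and $G_\xi(u)=Au$ for $|u|<m$. For $u\in X\times\R^{n_2}$ define
\[
p_\xi(u)=\int_0^1\ip{G_\xi(tu)}{u}\,dt.
\]
The integrand is monotone in $t$, and so it is single-valued outside a countable set. The next result says that $p_\xi$ is almost a convex potential for $G_\xi$, however large the jumps are.

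\begin{proposition}\label{prop:curl}
For $u,u'\in X\times\R^{n_2}$ and $\zeta\in G_\xi(u)$,
\[
0\le p_\xi(u)\le\ip{\zeta}{u},\qquad
p_\xi(u)+\ip{\zeta}{u'-u}-p_\xi(u')\lesssim|u|\,|u'-u|.
\]
\end{proposition}

\begin{proof}
The first claim follows from monotonicity. In the interior of its domain, $G_\xi$ is affine on the cells of a hyperplane arrangement, with uniformly bounded Jacobians. Let $G^+$ and $G^-$ be the affine pieces on the two sides of a wall. If $a$ is a relative interior point of the wall and $\tau$ is tangent to it, then
\[
\ip{G^+(a+t\tau)-G^-(a)}{t\tau}\ge0
\]
for small $t$ of either sign. Thus $G^+(a)-G^-(a)$ is normal to the wall. The singular part of the distributional Jacobian of $G_\xi$ is therefore symmetric, and the skew part of that Jacobian is a uniformly bounded function.

By Stokes' theorem, the circulation of a mollification of $G_\xi$ around the triangle $0,u,u'$ is $\lesssim|u||u'-u|$. The mollifications are locally uniformly bounded, and their pointwise cluster values belong to $G_\xi$. Hence the three line integrals converge, and
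\[
p_\xi(u)+\int_0^1\ip{G_\xi(u+t(u'-u))}{u'-u}\,dt-p_\xi(u')\lesssim|u||u'-u|.
\]
By monotonicity, the integral is at least $\ip{\zeta}{u'-u}$.
\end{proof}

Consider a pair $v\in R(\hat z)$ as in \eqref{graph}. Since the constraints are polyhedral, we can split $\hat g=g+\nu$ measurably, with $(g,\hat y)\in G(\hat x,h,\xi)$ and $\nu\in N_X(\hat x)$. We attach to the pair the quantities
\[
\bar x=\E\hat x,\qquad s=\E\hat g,\qquad u=(\hat x,h),\qquad e=(\hat x-\bar x,h),
\]
\[
\zeta=(g-g^*,\hat y-y^*)\in G_\xi(u),\qquad U=\{|u|\ge m\},\qquad
\gamma=\E\ip{\zeta}{u}+\E\ip{\nu}{\hat x}.
\]
They satisfy
\begin{equation}\label{ids}
v=(s,0)+e,\quad \|v\|^2=|s|^2+\|e\|^2,\quad u=(\bar x,0)+e,\quad \E(\zeta^1+\nu)=s+\nu^*.
\end{equation}
Both integrands in $\gamma$ are nonnegative. In fact, (R1) gives
\begin{equation}\label{far}
\ip{\nu}{\hat x}=\max_{x\in X}\ip{\nu}{x}\ge\rho\dist(\nu,\K).
\end{equation}
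For $z'=(g^*+\nu',y^*)\in Z$, a direct computation and the inclusion $X\subset\K^\circ$ give
\begin{equation}\label{gap}
\ip{v}{\hat z-z'}=\gamma-\E\ip{\nu'}{\hat x}\ge\gamma.
\end{equation}
Part (d) of the following result will take the place of outer Lipschitz continuity.

\begin{proposition}\label{prop:static}
Let $v\in R(\hat z)$ with $\|\hat z\|+\|v\|\lesssim1$, and put $\eps=\|v\|$. Then:
\begin{itemize}
\item[(a)] $\gamma+|\bar x-\Pi_V\bar x|\lesssim\eps$;
\item[(b)] $|\bar x|+\mu(U)\lesssim\sqrt\gamma+\eta+\eps^{2/3}$;
\item[(c)] $\E|\zeta-Au|\lesssim\sqrt\gamma+\eta+\eps$;
\item[(d)] if also $\E\dist(\hat z^1,\K)^3\lesssim1$, then $\dist(\hat z,Z)^2+|\bar x|+\mu(U)\lesssim\eps^{2/3}+\eta$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Taking $\nu'=\nu^*$ in \eqref{gap} gives $\gamma-\ip{\nu^*}{\bar x}\lesssim\eps$. Since $\bar x\in\K^\circ$, (R1) implies $-\ip{\nu^*}{\bar x}\ge\rho|\bar x-\Pi_V\bar x|$.

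(b) Write $a=\Pi_V\bar x$ and fix $\kappa\in(0,1]$ with $\kappa\operatorname{diam}X<\rho$. The variational inequality for the map $x'\mapsto\Pi_V\Phi_\mu(x')+x'-\kappa a$ on $V\cap\rho\B$ has a solution $x'$. Let $f\in\Pi_V\Phi_\mu(x')$ be the corresponding value.

Since $0\in\Pi_V\Phi_\mu(0)$, we have $\ip{f}{x'}\ge0$. Testing the variational inequality at $0$ then gives $|x'|\le\kappa|a|<\rho$. Consequently $f=\kappa a-x'$, and
\begin{equation}\label{testpoint}
\ip{f}{a-x'}\ge|f|^2,\qquad |a|\lesssim|f|+|x'|\lesssim|f|+\eta,
\end{equation}
where the last step is (R3).

Let $u'=(x',0)$ and choose a selection $\zeta'\in G_\xi(u')$ with $\Pi_V\E(\zeta')^1=f$. By (R2) and \eqref{growth}, $\|\zeta'\|^2\lesssim|x'|+\eta$. Monotonicity, \eqref{ids}, and the relations $\ip{\nu^*}{x'}=0$ and $\ip{\nu}{x'}\le\ip{\nu}{\hat x}$ give
\[
\E\ip{\zeta'}{u-u'}\le\E\ip{\zeta}{u-u'}\le\gamma+\eps|x'|.
\]
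By (a), $u-u'$ differs from $(a-x',0)$ by $O(\eps)$ in $L^2$. Together with \eqref{testpoint}, this gives
\[
(|a|+\eta)^2\lesssim\gamma+\eta^2+\eps(|a|+\eta)^{1/2}.
\]
The bound on $|\bar x|$ follows. The bound on $\mu(U)$ follows from (R2) and
\[
\mu(U)\le\mu\{m\le|\bar x|+\eps^{2/3}\}+\mu\{|e|>\eps^{2/3}\},
\]
since the last term is at most $\eps^{2/3}$.

(c) By \eqref{growth}, there is a constant $L\ge\sup|A|$ such that $\chi=(|\zeta|-L|u|)_+$ is at most $L$. Suppose that $0<t<m$ and $\zeta\ne0$. Monotonicity of $G_\xi$ between $u$ and $t\zeta/|\zeta|$ gives
\[
t|\zeta|\le\ip{\zeta}{u}+Lt|u|+Lt^2.
\]
Thus $\E\chi\le\gamma/t+Lt+L\mu\{m\le t\}$ for all $t>0$. Optimizing in $t$,
\begin{equation}\label{chi}
\E\chi+\E\chi^2\lesssim\sqrt\gamma+\eta.
\end{equation}
Since $\zeta=Au$ outside $U$, we have $\E|\zeta-Au|\le\E\chi+2L(|\bar x|\mu(U)+\eps)$. Now apply (b).

(d) By \eqref{chi} and (b), $\|\zeta\|^2\lesssim\sqrt\gamma+\eta+\eps$. By \eqref{graph} and \eqref{growth}, $|\nu-\hat z^1|\le L'(1+|h|)$ for a constant $L'$. Hence $\|\nu\|\lesssim1$, and the function $\chi'=(\dist(\nu,\K)-L'|h|)_+$ has a bounded third moment. Its first moment is at most $\gamma/\rho$, by \eqref{far}. The Cauchy--Schwarz inequality gives $\|\chi'\|^2\lesssim\sqrt\gamma$, so $\nu_1=\Pi_\K\nu$ satisfies
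\[
\|\nu-\nu_1\|^2\lesssim\sqrt\gamma+\eps^2.
\]

It remains to correct the mean of $\nu_1$. The vector $\omega=\nu^*-\E\nu_1$ lies in $V^\perp$, and \eqref{ids} gives $|\omega|\le\eps+\|\zeta\|+\|\nu-\nu_1\|$. Put
\[
\nu'=\frac{\rho\,\nu_1+|\omega|\nu^*+\rho\,\omega}{\rho+|\omega|}.
\]
By (R1), $\nu'$ takes values in $\K$. Also, $\E\nu'=\nu^*$ and $\|\nu'-\nu_1\|\lesssim|\omega|$. Comparing $\hat z$ with $(g^*+\nu',y^*)$, we find that $\Delta=\dist(\hat z,Z)$ satisfies
\[
\Delta^2\lesssim\sqrt\gamma+\eta+\eps.
\]
By \eqref{gap}, $\gamma\le\eps\Delta$. Young's inequality now gives $\Delta^2+\sqrt\gamma\lesssim\eps^{2/3}+\eta$, and (b) completes the proof.
\end{proof}

\subsection{The rate}

From here on, runs start from points with $\E|z_0|^3\lesssim1$. By \eqref{basic} and \eqref{fejer}, the quantities $\|z_k\|$, $\|\hat z_k\|$ and $\sum_k\|v_k\|^2$ are then $\lesssim1$. Although the errors are controlled only in $L^2$, the third moment required in Proposition \ref{prop:static}(d) stays bounded.

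\begin{proposition}\label{prop:moment}
There is $\eta_0>0$ such that, if $\eta\le\eta_0$, every run satisfies $\sup_k\E\dist(z_k^1,\K)^3\lesssim1$.
\end{proposition}

\begin{proof}
Let $q_k=z_k^1-\E z_k^1$ and $\phi_k=\dist(q_k,\K)$. It is enough to bound $\E\phi_k^3$. With the quantities attached to $(\hat z_k,v_k)$, the update is
\[
q_{k+1}=q_k-\lambda_k(\hat x-\bar x).
\]
As $X$ is bounded, $|\phi_{k+1}-\phi_k|\lesssim1$ pointwise. If $\eta_0$ is small, Proposition \ref{prop:static}(a,b) shows that $|\bar x|>\rho/2$ forces $\|v_k\|\ge c$. So the number of such exceptional steps is $\lesssim1$.

Consider any other step. Put $\beta(\xi)=|v_k(\xi)|+|d_k(\xi)|$ and $\pi=\Pi_{\K^\circ}q_k$, so that $|\pi|=\phi_k$. By \eqref{graph} and \eqref{growth}, $|q_k-\nu|\lesssim1+\beta$. Using $q_k-\pi\in\K$ and \eqref{far}, we get
\[
\ip{\pi}{\hat x}\ge\ip{q_k}{\hat x}\ge\rho\phi_k-O(1+\beta).
\]
Therefore
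\[
\phi_{k+1}^2\le|\pi-\lambda_k(\hat x-\bar x)|^2\le\phi_k^2-\lambda_k\rho\phi_k+O(1+\beta).
\]
So there is a constant $L$ such that $|\phi_{k+1}-\phi_k|\le L$ at all steps, and such that at a nonexceptional step $\phi_{k+1}\le\phi_k$ unless $\phi_k\le L(1+\beta)$.

If $(\phi_k-3L)_+^3$ increases at some $\xi$ in a nonexceptional step, then $2L<\phi_k\le L(1+\beta)$ there. Hence $\beta>1$, and the increase is at most $3L\phi_{k+1}^2\lesssim\beta^2$. Thus $\E(\phi_k-3L)_+^3$ increases by $O(\|v_k\|^2)$ in such a step, and these amounts have a bounded sum. Each exceptional step increases the $L^3$ norm of $(\phi_k-3L)_+$ by at most $L$.
\end{proof}

We now come to the central estimate.

\begin{proposition}\label{prop:exact}
Let $\eta\le\eta_0$. If a run is exact from index $k_0$ on, then
\[
\|v_{k_0+k}\|\lesssim\Big(\frac1{k+1}+\eta\Big)^{3/2}\qquad(k\ge0).
\]
\end{proposition}

\begin{proof}
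Suppose that $k\ge k_0$, that $t\in(0,1]$ satisfies $t\ge\eta$, and that $\|v_k\|\le t^{3/2}$. We claim that, for all integers $N\ge1/t$,
\begin{equation}\label{claim}
N\|v_{k+2N}\|^2\lesssim\Theta:=Nt^3\big((Nt)^{-1/4}+t^{1/2}+\eta/t\big).
\end{equation}

The subscript $j$ marks the quantities attached to $(\hat z_j,v_j)$, and $\Delta$ now denotes a backward difference in $j$. Since $\hat z_j=z_{j+1}$, Propositions \ref{prop:static} and \ref{prop:moment} give, for $j\ge k$,
\begin{equation}\label{sizes}
\|v_j\|\le t^{3/2},\qquad |\bar x_j|+\|u_j\|+\mu(U_j)\lesssim t,\qquad |\bar x_j-\Pi_V\bar x_j|\lesssim t^{3/2}.
\end{equation}
They also give $\dist(\hat z_k,Z)^2\lesssim t$. So \eqref{fejer}, \eqref{gap} and \eqref{second} imply
\begin{equation}\label{sums}
\sum_{j>k}\gamma_j\lesssim t,\qquad\sum_{j>k}\|\Delta v_j\|^2\le t^3.
\end{equation}
Choose $i\in(k,k+N]$ with $\gamma_i\lesssim t/N\le\Theta$. All sums below run over $i<j\le i+N$. As the residual is nonincreasing, it suffices to bound $\sum|s_j|^2$ and $\sum\|e_j\|^2$ by $O(\Theta)$.

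The equation $\Delta\hat z_j=-v_j$ reads
\begin{equation}\label{dyn}
\Delta\bar x_j=-s_j,\qquad\Delta\big(\zeta_j+(\nu_j,0)\big)=(\Delta s_j,0)-e_j.
\end{equation}
Note also that $\|\Delta v_j\|^2=|\Delta s_j|^2+\|\Delta e_j\|^2$.

\medskip
\textit{Step 1: the first-stage residual.} Summation by parts gives
\[
\sum|s_j|^2=\sum\ip{\Delta s_j}{\bar x_{j-1}}+\ip{s_i}{\bar x_i}-\ip{s_{i+N}}{\bar x_{i+N}}\lesssim N^{1/2}t^{5/2},
\]
by \eqref{sizes} and \eqref{sums}. With the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{kinetic}
\sum|s_j|^2+t^{3/2}\sum|s_j|+t\sum\|\Delta v_j\|\lesssim\Theta.
\end{equation}

\textit{Step 2: the scenario residuals.} Define
\[
\psi_j=\ip{\zeta_j}{u_j}-p_\xi(u_j)+\ip{\nu_j}{\hat x_j},\qquad
\Omega_j=p_\xi(u_{j-1})+\ip{\zeta_{j-1}}{\Delta u_j}-p_\xi(u_j).
\]
By Proposition \ref{prop:curl}, $0\le\E\psi_j\le\gamma_j$. Since $\ip{\nu_{j-1}}{\Delta\hat x_j}\le0$,
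\[
\Delta\psi_j\le\ip{\Delta(\zeta_j+(\nu_j,0))}{u_j}+\Omega_j.
\]
By \eqref{dyn} and $\E e_j^1=0$, the expectation of the inner product is $\ip{\Delta s_j}{\bar x_j}-\|e_j\|^2$. Summing and using \eqref{kinetic},
\begin{equation}\label{energy}
\sum\|e_j\|^2\le O(\Theta)+\sum\E\Omega_j.
\end{equation}

Let $U_j'=U_{j-1}\cup U_j$, and write $A^\sk=(A-A^\top)/2$. Outside $U_j'$, we have $p_\xi(u)=\frac12\ip{Au}{u}$ at both $u_{j-1}$ and $u_j$, and so
\[
\Omega_j=\ip{A^\sk u_{j-1}}{\Delta u_j}-\tfrac12\ip{A\Delta u_j}{\Delta u_j}.
\]
Using Proposition \ref{prop:curl} on $U_j'$, we get in all scenarios
\[
\Omega_j\le\ip{A^\sk u_{j-1}}{\Delta u_j}+O\big(\mathbf 1_{U_j'}|u_{j-1}||\Delta u_j|\big).
\]
Here $\Delta u_j=(-s_j,0)+\Delta e_j$, and $\|\mathbf 1_{U'_j}u_{j-1}\|\lesssim t^{3/2}$ by \eqref{sizes}.

Let $\bar A$ be the upper left $n_1\times n_1$ block of $\E_PA(x^*,\cdot)$. It is a monotone matrix that does not depend on $\mu$. Expanding $u_{j-1}=(\bar x_{j-1},0)+e_{j-1}$, and using (R4) with $\eta\le t$, we find
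\begin{equation}\label{omega}
\E\Omega_j\le\ip{\bar A^\sk\bar x_{j-1}}{\Delta\bar x_j}+O\big(t^{3/2}|s_j|+t\|\Delta v_j\|\big).
\end{equation}
The error terms sum to $O(\Theta)$ by \eqref{kinetic}.

\medskip
\textit{Step 3: the rotation of the first stage.} Define
\[
\Lambda_j=\E\,\Pi_V\big((\zeta_j-Au_j)^1+\nu_j\big).
\]
Outside $U_j$ we have $\zeta_j=Au_j$ and $|\hat x_j|<\rho$, so $\nu_j\in\K$ by (R1). The integrand therefore vanishes there. By \eqref{dyn}, its backward difference has $L^2$ norm $O(t^{3/2})$, and this difference is supported on $U_j'$, of measure $O(t)$. Together with Proposition \ref{prop:static}(c) and \eqref{far}, this gives
\begin{equation}\label{Lambda}
|\Delta\Lambda_j|\lesssim t^2,\qquad|\Lambda_j|\lesssim\sqrt{\gamma_j}+\eta+t^{3/2}.
\end{equation}

Let $H:V\to V$ be the restriction of $\Pi_V\bar A$. Projecting the last identity of \eqref{ids} onto $V$, and using (R4) and \eqref{sizes}, we get
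\[
H\Pi_V\bar x_j+\Lambda_j=O(t^{3/2}).
\]
With $H^+$ the pseudoinverse of $H$, we can thus write
\[
\bar x_j=a_j+f_j,\qquad a_j=\Pi_{\ker H}\bar x_j-H^+\Lambda_j\in V,\qquad|f_j|\lesssim t^{3/2}.
\]
Moreover, $|a_j|\lesssim t$ and $|\Delta a_j|\lesssim|s_j|+t^2$. Now split
\[
\ip{\bar A^\sk\bar x_{j-1}}{\Delta\bar x_j}
=\ip{\bar A^\sk f_{j-1}}{\Delta\bar x_j}+\ip{\bar A^\sk a_{j-1}}{\Delta f_j}+\ip{H^\sk a_{j-1}}{\Delta a_j}.
\]
After summation by parts in the second term, the first two terms contribute at most a constant times
\[
t^{5/2}+t^{3/2}\sum(|s_j|+t^2)\lesssim\Theta.
\]
As $H$ is monotone, $\ker H=\ker H^\top$, so $H^\sk$ vanishes on $\ker H$. Hence the third term is $O(|\Lambda_{j-1}||\Delta\Lambda_j|)$. By \eqref{Lambda} and \eqref{sums}, its sum is at most a constant times
\[
t^2\big((Nt)^{1/2}+N\eta+Nt^{3/2}\big)\le\Theta.
\]
Together with \eqref{kinetic}, \eqref{energy} and \eqref{omega}, this proves \eqref{claim}.

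\medskip
\textit{Step 4: iteration.} By \eqref{claim}, there are constants $t_0\in(0,1]$ and $L\ge1$ with the following property. If $L\eta\le t\le t_0$ and $\|v_k\|^{2/3}\le t$, then $\|v_j\|^{2/3}\le t/2$ for $j\ge k+2\lceil L/t\rceil$. Since $\sum_k\|v_k\|^2\lesssim1$, the level $t_0$ is reached within $O(1)$ steps after $k_0$. Summing a geometric series, every positive level $t\in[L\eta,t_0]$ is reached within $O(1/t)$ steps after $k_0$. This is the assertion.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3), and let $\mu$ have resolution $\eta$. For every $r>0$ and $\sigma,\theta\in[0,1)$, every run of the IPHA with $\E|z_0|^3\lesssim1$ satisfies, for all $k\ge1$,
\begin{equation}\label{main}
\begin{gathered}
\min_{j\le k}\|v_j\|\lesssim\Big(\frac1k+\eta\Big)^{3/2},\qquad
\dist(z_k,R^{-1}(0))\lesssim\Big(\frac1k+\eta\Big)^{1/2},\\
|x_k-x_\mu|\lesssim\|v_k\|^{2/3}+\eta,
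\end{gathered}
\end{equation}
where $x_k=\E z_k^1$ is the first-stage iterate. For the PHA, the minimum is attained at $j=k$.

In particular, for $\mu=P$ the IPHA reaches a residual $\eps\in(0,1]$ in $O(\eps^{-2/3})$ iterations, and it converges strongly to a solution $z_\infty$ with $\|z_k-z_\infty\|\lesssim k^{-1/2}$.
\end{theorem}

\begin{proof}
If $\eta>\eta_0$, the estimates follow from boundedness. So let $\eta\le\eta_0$.

Suppose that $\|v_j\|\le2\eps$ and that the $N$ residuals starting at index $j$ all exceed $\eps$. Continue the run from $z_j$ by exact steps. By \eqref{exactres} and Propositions \ref{prop:compare} and \ref{prop:exact},
\[
N\eps^2\lesssim\sum_{i=1}^{N}\min\{\eps^2,\ i^{-3}+\eta^3\}\lesssim\eps^{4/3}+N\eta^3.
\]
If $\eps^{2/3}$ exceeds a large constant times $\eta$, it follows that $N\lesssim\eps^{-2/3}$. Since $\|v_0\|\lesssim1$, summing over dyadic values of $\eps$ proves the first estimate.

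Next, apply Proposition \ref{prop:static}(d) to the pair $(Jz_j,\,z_j-Jz_j)$, which is allowed by Proposition \ref{prop:moment}. With \eqref{exactres}, this gives for every $j$
\[
\dist(z_j,Z)^2+|x_j-x_\mu|\lesssim\|v_j\|^{2/3}+\eta.
\]
The other two estimates follow, because $\dist(z_j,Z)$ is nonincreasing. The statement on the PHA comes from \eqref{second}. Finally, \eqref{fejer} gives $\|z_l-z_k\|\le2\dist(z_k,Z)$ for $l\ge k$, which proves strong convergence when $\eta=0$.
\end{proof}

We say that the recourse solution \textit{has a jump} if there is an open ball $O\subset\Xi$, on which the density is bounded away from zero, such that
\[
\varphi(\xi)=(\Pi_Vg^*(\xi),\,y^*(\xi))
\]
does not agree almost everywhere on $O$ with a continuous function. For a linear program, this happens when a change of optimal basis inside $O$ moves the decision or the projected marginal cost discontinuously.

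\begin{theorem}\label{thm:lower}
Assume (A1)--(A3), let $\mu=P$, and suppose that the recourse solution has a jump. For every $r>0$ and every $z_0$ that is Lipschitz in $\xi$, there are $c,K>0$ such that the PHA satisfies, for all $k\ge1$,
\[
ck^{-3/2}\le\|v_k\|\le Kk^{-3/2},\qquad ck^{-1/2}\le\|z_k-z_\infty\|\le Kk^{-1/2}.
\]
\end{theorem}

\begin{proof}
Only the lower bounds remain. For $z\in\R^n$, let $(\hat x,\hat y)$ solve the scenario subproblem
\[
z\in(\hat x,\hat y)+F(\hat x,\hat y,\xi)+N_{C(\xi)}(\hat x,\hat y),
\]
and put $\Psi(z,\xi)=(z^1-\hat x,\hat y)$. The map $\Psi(\cdot,\xi)$ is the resolvent of a partial inverse, so it is nonexpansive. Jointly in $(z,\xi)$, the map $\Psi$ is single-valued and polyhedral on a convex domain, so it is Lipschitz. The PHA reads
\begin{equation}\label{pointwise}
z_{k+1}(\xi)=\Psi(z_k(\xi),\xi)+(2x_{k+1}-x_k,0),\qquad x_{k+1}=\E\hat x.
\end{equation}
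The added vector does not depend on $\xi$. Hence $z_k$ has Lipschitz constant $O(k)$.

By (A2), $\varphi$ is affine on the cells of a hyperplane arrangement. If its one-sided limits agreed on all walls in $O$, it would have a bounded distributional gradient there, and hence a continuous representative. So there is a relatively open piece $\Gamma$ of a wall, with unit normal $\mathbf n$, such that $\xi\pm t\mathbf n\in O$ and
\[
|\varphi(\xi+t\mathbf n)-\varphi(\xi-t\mathbf n)|\ge c\qquad(\xi\in\Gamma,\ 0<t<c).
\]

For $t<c'/k$ with $c'$ small, the function $(\Pi_Vz_k^1,z_k^2)$ changes by at most $c/2$ between these two points. It therefore differs from $\varphi$ by at least $c/4$ at one of them. Every $z'\in Z$ has $(\Pi_V(z')^1,(z')^2)=\varphi$ almost everywhere. Integrating over $\xi$ and $t$ gives
\[
\dist(z_k,Z)^2\gtrsim1/k.
\]
This proves the second lower bound, as $z_\infty$ lies in the closure of $Z$. The first follows from Proposition \ref{prop:static}(d), which gives $\dist(z_{k+1},Z)^2\lesssim\|v_k\|^{2/3}$.
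\end{proof}

\section{Sampling issues and examples}\label{sec:sample}

In computations, $P$ is replaced by $P_S$. We now show that the rate is preserved.

\begin{theorem}\label{thm:sample}
Assume (A1)--(A3), let $\delta\in(0,1)$, and put $\eta=S^{-1}\log(2S/\delta)$. With probability at least $1-\delta$, the estimates \eqref{main} hold for $\mu=P_S$, simultaneously for all runs with $\E|z_0|^3\lesssim1$ and all $k\ge1$. The constants do not depend on $S$ or $\delta$.

Thus the IPHA reaches a residual $\eps\in(0,1]$ in $O(\eps^{-2/3})$ iterations whenever $S/\log(2S/\delta)$ exceeds a constant times $\eps^{-2/3}$.
\end{theorem}

\begin{proof}
The sampled problem has a first-stage solution $x_S$ and, by \eqref{growth}, a uniformly bounded zero of $R$. So the claim is trivial unless $\eta$ is small. For small $\eta$, we show that $P_S$ has resolution $\eta$ with fixed constants.

We use the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. For a class of sets with bounded VC dimension, it implies that, with probability at least $1-\delta$, every set $E$ in the class satisfies
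\[
|P_S(E)-P(E)|\lesssim\sqrt{\eta P(E)}+\eta.
\]
Let $f$ be the indicator of $\{m(x,\cdot)\le t\}$, or an entry of $A(x,\cdot)$, of $g(x,\cdot)$, or of $g(x,\cdot)-g(x',\cdot)$, with $x,x'\in X$. These functions are uniformly bounded. Their level sets are Boolean combinations of a bounded number of half-spaces, and so form a class with bounded VC dimension. Integrating over the levels gives, for all such $f$,
\begin{equation}\label{vc}
|\E_{P_S}f-\E_Pf|\lesssim\sqrt{\eta\,\E_P|f|}+\eta.
\end{equation}

By \eqref{margin}, this proves (R2) at every $x\in X$. In particular, $P_S\{m(x,\cdot)=0\}\lesssim\eta$. So every element of $\Phi_{P_S}(x)$ is within $O(\eta)$ of $\E_{P_S}g(x,\cdot)$, and hence within $O(\sqrt\eta)$ of $\Phi(x)$.

For $x\in X$ near $x^*$, the cone $N_X(x)$ is a face of $\K$. If it contains a vector close to $-\Phi(x^*)\in\ri\K$, then it equals $\K$, and $x\in x^*+V$. With (A3), this shows that $x^*$ is an isolated solution of the first-stage problem for $P$. By monotonicity, it is the only one.

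By compactness, $x_S$ is then as close to $x^*$ as we wish when $\eta$ is small. The same observation on faces gives $N_X(x_S)=\K$ and $x_S\in x^*+V$, and (R1) follows with a fixed $\rho$. Now (A3) gives $|x_S-x^*|\lesssim\sqrt\eta$, so (R4) follows from \eqref{L1lip} and \eqref{vc}.

Finally, decrease $\rho$ if necessary, and let $x\in x_S+(V\cap\rho\B)$ and $f\in\Phi_{P_S}(x)$. Since $0\in\Pi_V\Phi_{P_S}(x_S)$, assumption (A3) together with \eqref{L1lip} and \eqref{vc} gives
\[
|x-x_S|\lesssim|\Pi_V(\Phi(x)-\Phi(x_S))|\lesssim|\Pi_Vf|+\sqrt{\eta|x-x_S|}+\eta.
\]
Absorbing the middle term proves (R3), and Theorem \ref{thm:upper} applies.
\end{proof}

The lower bound also passes to large samples. Fix $k$ and a Lipschitz $z_0$. By induction on \eqref{pointwise} and the law of large numbers, the sampled iterates converge almost surely, uniformly on $\Xi$, to those of $P$ as $S\to\infty$. The residuals converge as well. So, in the presence of a jump, the number of PHA iterations needed for a small tolerance $\eps$ lies between two fixed multiples of $\eps^{-2/3}$ for all large $S$. In particular, no bound $\|v_k\|\le Kq^k$ with $q<1$ holds uniformly in $S$.

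\subsection{Application example}

Consider the energy market of \cite[Section 4.1]{BLP}, with deterministic inverse demand functions. Plant $j$ of company $i$ produces $x_{ij}$ at the first stage and $y_{ij}$ at the second, subject to
\[
0\le x_{ij}\le\bar\ell_{ij},\qquad y_{ij}\ge0,\qquad x_{ij}+y_{ij}\le\ell_{ij}(\xi).
\]
We have added a first-stage limit $\bar\ell_{ij}<\min_\xi\ell_{ij}(\xi)$, which gives (A1). Let $\xi$ consist of the second-stage unit costs and the limits $\ell_{ij}$, uniformly distributed on a box. Then (A2) holds, and (A3) holds for almost every vector of first-stage costs. So Theorems \ref{thm:upper} and \ref{thm:sample} apply.

Jumps come from changes in the merit order. Suppose that, at an interior point of the box, exactly two plants of one company share a given cost. Let $l_1,l_2$ be their remaining capacities, and suppose that their joint output $Q$ satisfies $0<Q<l_1+l_2$. The total output of each company is unique, so $Q$ is continuous near that point. The cheaper plant is loaded first. Hence, as the two costs cross, the output of the first plant passes from $\min\{Q,l_1\}$ to the smaller value $\max\{0,Q-l_2\}$, and Theorem \ref{thm:lower} applies.

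\subsection{Tolerances below the resolution of the sample}

Theorem \ref{thm:sample} covers tolerances down to $S^{-3/2}$, up to a logarithm. The following game shows that this restriction is needed. Let $x,y\in[-1,1]^2$, let $\xi$ be uniform on $[-1,1]^2$, and take
\[
F(x,y,\xi)=(x^\perp+y,\ \xi-x),\qquad x^\perp=(x_2,-x_1).
\]
This is a zero-sum game between players who control $(x_1,y_2)$ and $(x_2,y_1)$. The recourse is $y_i=\operatorname{sign}(x_i-\xi_i)$, so $\Phi(x)=x^\perp+x$ and (A1)--(A3) hold.

\begin{proposition}\label{prop:range}
Let $r=1$ and let $S$ be large and odd. With probability at least $c>0$, there is a starting point, bounded uniformly in $S$ and $\xi$, from which the PHA on the sampled game has $\|v_k\|\ge cS^{-3/2}$ for all $k\le S^2$.
\end{proposition}

\begin{proof}
Let $\xi_i^{(j)}$ be the ordered $i$th coordinates of the sample, with $j=0$ at the median. For $|j|,|l|\le\sqrt S$, let $E_{jl}$ be the event that
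\[
|S\xi_1^{(j)}-2l|<\tfrac12,\qquad|S\xi_2^{(l)}+2j|<\tfrac12,
\]
and that both order statistics are at a distance of at least $1/S$ from their neighbors. By Stirling's formula, their densities are at least $c\sqrt S$ on these intervals. Given their values, the spacing condition has probability at least $c$. The two coordinates are independent, so $E_{jl}$ has probability at least $c/S$.

On $E_{jl}$, the point $x=(\xi_1^{(j)},\xi_2^{(l)})$ solves the first-stage problem, with $|y_i|<1/2$ in the one scenario $\xi^{[i]}$ for which $\xi_i=x_i$. Since $0$ is interior to $\Phi_{P_S}(x)$, the solution is unique. The events $E_{jl}$ are therefore disjoint, and their union has probability at least $c$.

On this union, measure all variables from the solution. The graph of $R$ contains the pairs \eqref{graph} given by the linear equations
\[
\hat g=\hat x^\perp+\hat y,\qquad\hat y_i(\xi)=0\ \ (\xi\ne\xi^{[i]}),\qquad h_i(\xi^{[i]})=-\hat x_i(\xi^{[i]}),
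\]
provided that $|\hat x|+|h|<1/S$ and $|\hat y|<1/2$ in every scenario. These equations define a subspace of dimension $4S$ on which $\ip{v}{\hat z}=0$.

On this subspace, $|e|\le\sqrt S\|v\|$ pointwise, so the last equation gives $|\hat x|+|h|\lesssim\sqrt S\|v\|$. From $\E\hat y=s-\bar x^\perp$, we then get $|\hat y|\lesssim S^{3/2}\|v\|$ and $\|\hat z\|\lesssim S\|v\|$. Thus the subspace is the graph $\hat z=Qv$ of a skew matrix with $\|Q\|\lesssim S$. Its points with $\|v\|\le cS^{-3/2}$ belong to the graph of $R$ and are uniformly bounded.

Take $\hat x\equiv(0,1)$, $h_2(\xi^{[2]})=-1$ and $\hat y_1(\xi^{[1]})=-S$, with the other entries of $h$ and $\hat y$ equal to zero. Then $s=0$ and $\|\hat z\|\ge S\|v\|$. Scale this pair so that $\|v\|=cS^{-3/2}$, and start from $z_0=\hat z+v$.

Residuals do not increase, so the PHA follows the linear recursion $z_{k+1}=Q(I+Q)^{-1}z_k$. Its matrix is normal, and Jensen's inequality gives
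\[
\frac{\|z_k\|^2}{\|z_0\|^2}\ge\Big(\frac{\|z_1\|^2}{\|z_0\|^2}\Big)^k\ge(1+S^{-2})^{-k}.
\]
Hence $\|v_k\|\ge\|z_{k+1}\|/\|Q\|\gtrsim S^{-3/2}$ for $k\le S^2$.
\end{proof}

\section{Conclusions and future work}

For nondegenerate affine two-stage SVIs with continuously distributed data, progressive hedging needs $O(\eps^{-2/3})$ iterations, and this order is exact as soon as the recourse solution has a jump. The upper bound holds for every penalty, under the relative error test of \cite{BLP}, and uniformly over large samples. In the presence of a jump, the known linear rates thus cannot be uniform in the number of scenarios.

The dependence of our constants on $r$ has not been determined, and it would be useful for choosing that parameter. The multistage case is also left open. Proposition \ref{prop:compare} remains valid there, but the intermediate decisions are functions, and the analogue of (A3) cannot be expected to hold uniformly over the nodes of the tree.

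\end{document}
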